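\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage[margin=1.0in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}
\newcommand{\proof}{{\par\noindent {\bf Proof}\space\space}}
\newcommand{\proofbox}{\begin{flushright}$\Box$\end{flushright}}
\newcommand{\cp}{{\cal P}}
\newcommand{\ci}{{\cal I}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\reals}{{\mathbb R}}
\newcommand{\field}{{\mathbb F}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Err}{Err}
\DeclareMathOperator{\Exc}{Exc}
\DeclareMathOperator{\BExc}{B-Exc}
\DeclareMathOperator{\Dec}{Dec}

\title{The computational price of bandit information is exactly $k-1$}
\author{Claude}
\date{Autonomous unpublished manuscript}

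\begin{document}
\maketitle

\begin{abstract}
We study polynomial-time online classification with $k$ labels. A learner has {\em excess} $\delta$ if its regret is at most a $\delta$ fraction of its own mistakes, plus a polynomial term that does not depend on the horizon. Equivalently, it approximates the best hypothesis within a factor of $\frac{1}{1-\delta}$. We show that, for every hypothesis class, passing from full information to bandit feedback multiplies the best efficiently achievable excess by at most $k-1$. If one-way functions exist, the factor is exact: every pair of a full-information excess $\delta$ and a bandit excess $\delta'$ with $\delta\le\delta'\le\min\{1,(k-1)\delta\}$ occurs.

This yields a sharp threshold for $k\ge3$. An efficient full-information learner with approximation factor below $\frac{k-1}{k-2}$ can always be turned into an efficient bandit learner that makes polynomially many mistakes on realizable sequences. For every larger factor, there is a class on which efficient bandit learners must make nearly $\sqrt T$ mistakes. The results answer, for approximation guarantees, a question of \cite{DH13}. The lower bound rests on a two-source extractor for logarithmic entropy that can be list decoded in polynomial time.
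\end{abstract}

\section{Introduction}
In online multiclass classification, a learner repeatedly sees an instance and guesses one of $k$ labels. With {\em full information} it is then shown the true label. With {\em bandit} feedback it is told only whether the guess was right. When running time is ignored, the two scenarios are close. \cite{DH13} proved that, for every hypothesis class, the optimal error rates differ by a factor of $\tilde O(k)$ in the realizable case and $\tilde O(\sqrt k)$ in the agnostic case. Their algorithms take exponential time, even for classes that have an efficient full-information learner. They ended by asking about the {\em computational} price of bandit information, and in particular whether it is $O(k)$, as it is in the PAC model.

To answer this, one has to say how well an efficient learner performs. Matching the best hypothesis on noisy data is often intractable, so the usual measure is an approximation factor. A learner has factor $\alpha$ if its number of mistakes is at most $\alpha$ times that of the best hypothesis, plus a term polynomial in the size of the problem. Without a limit on running time, every class of polynomial Littlestone dimension admits factors arbitrarily close to $1$, in both scenarios. The distance of the best efficient factor from $1$ is therefore purely computational. We measure it by the {\em excess} $\delta=1-1/\alpha$, the fraction of the learner's mistakes that the best hypothesis saves.

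We determine the price of bandit information for this measure. An efficient full-information learner with excess $\delta$ gives an efficient bandit learner with excess arbitrarily close to $(k-1)\delta$. In terms of approximation factors, the conversion is
$$\alpha\;\longmapsto\;\frac{\alpha}{(k-1)-(k-2)\alpha}~.$$
If one-way functions exist, this map is the best possible at every $\alpha$. The lower bound holds for all efficient learners, including randomized and improper ones, and on i.i.d.\ examples. With three labels, for instance, factor $3/2$ becomes factor $3$, and factor $1.9$ becomes factor $19$. Factor $2.1$ does not even guarantee a polynomial mistake bound on noiseless data.

The same holds for every deterministic feedback that tells the learner when it erred. The price is then the largest number of labels that a mistake can leave undistinguished.

\subsection{Related Work}
{\bf Unrestricted algorithms.} The realizable price of bandit information is $\Theta(k\log k)$ for deterministic learners \citep{AL99,DH13,Long17,Geneson21} and $\Theta(k)$ for randomized ones \citep{FHMM24}. \cite{ECKMM24} determined the worst-case agnostic rate for finite classes, up to logarithmic factors. The general reductions from bandit to full information guess the missing labels. They may run exponentially many copies of the full-information learner.

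{\bf Efficient algorithms.} Exploring at a fixed rate, as in the Banditron \citep{KST08}, preserves efficiency. It also preserves approximation factors (see \cite{KKL09} for online linear optimization). However, it costs a power of the horizon $T$ even on realizable sequences. For large-margin separators, \cite{BPSTWZ19} obtained efficient mistake bounds that do not depend on $T$ but are superpolynomial. They also proved that the associated proper consistency problem is NP-hard.

Regret bounds that depend on the loss of the best hypothesis, and not on $T$, are known as small-loss bounds. \cite{AAGO06}, \cite{LST18} and \cite{ABL18} obtain such bounds under bandit feedback by not playing actions of small probability. Our upper bounds use this idea, and Theorem \ref{thm:lists} is a variant of their arguments. These works start from learners whose factor is arbitrarily close to $1$. The loss of $k-1$ is visible only when the factor is bounded away from $1$.

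{\bf Cryptographic separations and extractors.} \cite{Blum94} used one-way functions to separate learning models, and \cite{DGR99} let the examples leak an encoding of a secret key. We use both ideas. \cite{BPDS25} prove computational hardness for bandit problems without instances. Our encoding is a two-source extractor in the sense of \cite{CG88}. It thresholds a sum of nearly independent bits, a device used for extraction by \cite{Viola14}, and it is analysed with sandwiching polynomials, as in \cite{DGJSV10}. What we add is an efficient decoder that works on every sufficiently large set of instances and that tolerates the largest possible amount of noise.

\section{Our Results}
\subsection{Problem setting and Background}
{\bf Setting.} Let $X$ be an instance space, let $Y=\{0,\ldots,k-1\}$ with $k\ge2$, and let $H\subseteq Y^X$. A sequence $\bz=((x_1,y_1),\ldots,(x_T,y_T))$, of length $|\bz|=T$, is fixed in advance. In round $t$ the learner receives $x_t$, predicts a label, possibly at random, and gets feedback. We write $\Err(A,\bz)$ for the expected number of mistakes of an algorithm $A$, $\Err(h,\bz)$ for the number of mistakes of $h\in H$, and $\Err(H,\bz)=\min_{h\in H}\Err(h,\bz)$. In a {\em list sequence}, $y_t$ is replaced by a non-empty set $Y_t\subseteq Y$ of correct labels, and full information reveals this set. Sequences have single labels unless we say otherwise.

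A {\em feedback model} $\cp$ assigns to every $a\in Y$ a partition $\cp_a$ of $Y$ in which $\{a\}$ is a cell. After predicting $a$, a {\em $\cp$-algorithm} is shown the cell of $\cp_a$ that contains $y_t$. The {\em ambiguity} of $\cp$ is the size of the largest cell in any of these partitions. Full information has ambiguity $1$, and bandit feedback has ambiguity $k-1$.

{\bf Efficient algorithms and the excess.} A {\em family} $H=(H_\rho)_{\rho\in\ci}$ is a collection of classes indexed by strings, where the instances of $H_\rho$ are strings of length at most $|\rho|$. An algorithm is {\em efficient} if it is a single randomized machine that receives $\rho$ and runs in time polynomial in $|\rho|$ and $t$ in round $t$. We allow it to sample from explicit rational distributions. It has {\em excess} $\delta\in[0,1]$ if there is a polynomial $M$ such that, for all $\rho\in\ci$ and all $\bz$,
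\begin{equation}\label{eq:excess}
\Err(A,\bz)-\Err(H_\rho,\bz)\;\le\;\delta\cdot\Err(A,\bz)+M(|\rho|)~.
\end{equation}
Every algorithm has excess $1$. An algorithm with excess $\delta<1$ has approximation factor $\frac1{1-\delta}$, and it makes polynomially many mistakes on {\em realizable} sequences, those with $\Err(H_\rho,\bz)=0$. Let $\Exc_\cp(H)$ be the infimum of the excess over efficient $\cp$-algorithms. We write $\Exc(H)$ for full information and $\BExc(H)$ for bandit feedback.

{\bf Tools.} We use the following known results.
\begin{theorem}\label{thm:tools}\
\begin{enumerate}
\item (Bonami's inequality; \citealp[Theorem 9.21]{OD14}) If $F$ is a polynomial of degree at most $d$ on $\{\pm1\}^N$ with the uniform measure, then $\|F\|_p\le(p-1)^{d/2}\|F\|_2$ for all $p\ge2$.
\item \citep{GS99} Given $\Lambda\subseteq\field_q^2$ and $1\le\Delta<q$, one can list, in time polynomial in $q$, all polynomials of degree at most $\Delta$ whose graph contains more than $\sqrt{\Delta|\Lambda|}$ points of $\Lambda$.
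\item \citep{GGM86,HILL99} If one-way functions exist, then there are polynomial-time computable functions $f_\kappa:\{0,1\}^n\to\{0,1\}^n$, $\kappa\in\{0,1\}^n$, that are pseudorandom. That is, no polynomial-time oracle algorithm distinguishes $f_\kappa$, for uniform $\kappa$, from a uniformly random function with non-negligible advantage.
\end{enumerate}
\end{theorem}

\subsection{Results}
We begin with a black-box reduction that applies to every class.
\begin{theorem}\label{thm:upper}
Let $\cp$ have ambiguity $c$. Let $\delta\in[0,1]$, $\epsilon\in(0,1)$ and $\gamma=\frac{\epsilon^2}{8c}$. Suppose that a full-information algorithm $A$ satisfies
\begin{equation}\label{eq:assumption}
(1-\delta)\Err(A,\bz)\le\Err(H,\bz)+\gamma|\bz|+M
\end{equation}
for every $\bz$. Then there is a $\cp$-algorithm $B$ such that, for every $\bz$,
$$(1-c\delta-\epsilon)\Err(B,\bz)\le\Err(H,\bz)+\frac{8ckM}{\epsilon^2}+6c~.$$
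In round $t$, $B$ runs $A$ at most $O(c^2\epsilon^{-2}\log(kt))$ times, on sequences of length at most $t$. In particular, $B$ is efficient if $A$ is.
\end{theorem}
Any feedback can be simulated from the true label. Hence $\Exc(H)\le\Exc_\cp(H)\le c\cdot\Exc(H)$ for every family $H$. For bandit feedback,
\begin{equation}\label{eq:price}
\Exc(H)\;\le\;\BExc(H)\;\le\;\min\{1,(k-1)\Exc(H)\}~.
\end{equation}

The guarantee of $A$ may depend on the horizon, through the term $\gamma|\bz|$, while the guarantee of $B$ does not. For example, if $A$ has regret $\sqrt{RT}$ with $R\ge1$, then (\ref{eq:assumption}) holds with $\delta=0$ and $M=R/(4\gamma)$. So $B$ makes at most $(1+2\epsilon)\Err(H,\bz)+O(k^3R/\epsilon^4)$ mistakes, for $\epsilon\le1/2$. Likewise, the regret bound of \cite{DSBS11} shows that both excesses would be $0$ for classes of polynomial Littlestone dimension, if inefficient algorithms were allowed.

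Our main result is that these inequalities are the only relations between the two excesses.
\begin{theorem}\label{thm:lower}
Assume that one-way functions exist. Fix $k\ge 2$ and a feedback model $\cp$ of ambiguity $c$. For all $0<\delta\le\delta'\le\min\{1,c\delta\}$ there is a family $H$, with $\log_2|H_\rho|\le|\rho|$, such that
$$\Exc(H)=\delta\qquad\text{and}\qquad\Exc_\cp(H)=\delta'~.$$
Moreover, the following hold for every $\beta<1/2$, even if the learner is given $T$ and time polynomial in $|\rho|$ and $T$.
\begin{enumerate}
\item The bound $\Exc_\cp(H)\ge\delta'$ remains true if the term $M(|\rho|)$ in (\ref{eq:excess}) is replaced by $M(|\rho|)\cdot T^\beta$.
\item If $\delta'=1$ and $c\delta>1$, then there is no polynomial $M$ for which an efficient $\cp$-algorithm makes at most $M(|\rho|)\cdot T^\beta$ expected mistakes on all realizable sequences.
\end{enumerate}
\end{theorem}
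The lower bounds are proved on i.i.d.\ examples whose instances are uniform on a Boolean cube.

For bandit feedback and $k\ge3$, the condition $c\delta<1$ says that the approximation factor is less than $\frac{k-1}{k-2}$. Below this threshold, Theorem \ref{thm:upper} gives an efficient bandit learner with a polynomial mistake bound on realizable sequences. Above it, the second item of Theorem \ref{thm:lower} shows that no such learner need exist.

The condition $\beta<1/2$ is also sharp. If $A$ satisfies (\ref{eq:assumption}) with $\gamma=0$ and $T$ is known, then exploring at a fixed rate gives a bandit algorithm with
\begin{equation}\label{eq:sqrt}
(1-\delta)\Err(B,\bz)\le\Err(H,\bz)+2\sqrt{kMT}
\end{equation}
(see the end of Section \ref{sec:upper}). Thus the price is $k-1$ for all additive terms of order $T^\beta$ with $\beta<1/2$, and it drops to $1$ at $\beta=1/2$.

\cite{DH13} also allow list sequences. A full-information learner that handles lists is a stronger starting point, and then bandit feedback does not increase the excess at all.
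\begin{theorem}\label{thm:lists}
Let $\delta\in[0,1]$, $\epsilon\in(0,1)$ and $\gamma=\frac{\epsilon^2}{8k}$. If a full-information algorithm $A$ satisfies (\ref{eq:assumption}) on all list sequences, then there is a bandit algorithm $B$ such that, on all list sequences,
$$(1-\delta-\epsilon)\Err(B,\bz)\le\Err(H,\bz)+\frac{4kM}{\epsilon}+6k~.$$
If $A$ is efficient then so is $B$.
\end{theorem}

\subsection{Proof techniques}
The reduction of Theorem \ref{thm:upper} distinguishes two kinds of rounds. If $A$ is undecided, it errs with noticeable probability whatever the label is, so a little exploration can be charged to its mistakes. If $A$ is confident, we follow it and never explore. When a confident prediction fails, we may train $A$ on a random label from the revealed cell. This dilutes the advantage of the best hypothesis by a factor of $c$.

Most of the work is in Theorem \ref{thm:lower}, which says that the dilution cannot be avoided. A hypothesis is described by a string $m$. It outputs $0$ outside a sparse pseudorandom set, and on that set it outputs a value $g_m(x)$. The function $g_m$ takes each of the values $1,\ldots,c$ on about a $\delta'/c$ fraction of the instances. We build it so that {\em any} large set on which $g_m$ takes a given non-zero value with frequency above $\delta$ reveals $m$ in polynomial time, up to a short list.

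A full-information learner can now predict $0$ and sort its mistakes by their labels. If the hypothesis saves more than a $\delta$ fraction of these mistakes, one of the groups reveals it. A bandit learner that predicts $0$ sees only the union of the groups. The hypothesis may save a $\delta'$ fraction of that union while the union looks random. To see a single non-zero label the learner must hit the sparse set, which costs too many mistakes. This last step is the usual lower bound for apple tasting \citep{HLL00}.

The difficulty is that the full-information learner must succeed on every sequence, so the adversary may choose the instances as a function of $m$. To handle this, we map each $x$ to a random-like vector in $\{\pm1\}^N$, encode $m$ as a codeword in $\{\pm1\}^N$, and let $g_m(x)$ record which interval contains their normalized inner product. A large frequency forces a low-order moment of the inner product to differ from that of a Gaussian. On the other hand, the low-order moments of every large set of our vectors form a vector whose length is bounded independently of $N$. Together, these facts force the codeword to correlate with one of polynomially many explicit vectors, and list decoding recovers it.

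\section{Proofs}
In the two reductions we run $A$ from scratch, with fresh coins, whenever we need a prediction. For a sequence $\bs$ and an instance $x$, let $p(\bs,x)$ be the distribution of the label that $A$ predicts on $x$ after running on $\bs$. Full-information feedback does not depend on the predictions. So $\Err(A,\bs)$ is the sum, over the examples of $\bs$, of the error probability of the corresponding distribution. Thus (\ref{eq:assumption}) is a deterministic statement about the function $p$, and it applies also to sequences that are built adaptively.

\subsection{Theorem \ref{thm:upper}}\label{sec:upper}
We may assume that $1-c\delta-\epsilon>0$. Let $\tau=\frac{\epsilon}{4c}$ and $\lambda=\frac\gamma k$, and note that $\gamma=\epsilon\tau/2$. Let $B$ be Algorithm \ref{algo:main}. By Hoeffding's inequality, step 4 needs $O(\tau^{-2}\log(kt))$ runs of $A$.

\begin{algorithm}[th]
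\caption{}\label{algo:main}
\begin{algorithmic}[1]
\STATE Let $\bs$ be the empty sequence.
\FOR{$t=1,2,\ldots$}
\STATE Receive $x_t$ and let $p=p(\bs,x_t)$.
\STATE Compute an empirical estimate $\hat p$ of $p$ with $\Pr(\|\hat p-p\|_\infty>\tau)\le1/t^2$.
\IF{$\hat p_a\ge1-2\tau$ for some label $a$}
\STATE Predict $a$. If this is wrong and $C$ is the revealed cell, then with probability $\lambda|C|$ append $(x_t,y)$ to $\bs$, where $y$ is uniform in $C$.
\ELSE
\STATE With probability $1-\gamma$, predict a fresh sample from $p$. Otherwise, predict a uniformly random label and, if it is correct, append $(x_t,y_t)$ to $\bs$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Fix $\bz$ and $h\in H$. If $(x_t,y)$ is appended in round $t$, let
$$\Delta_t=(1-\delta)(1-p_y)-\gamma-1(h(x_t)\ne y)~.$$
If nothing is appended, let $\Delta_t=0$. Applying (\ref{eq:assumption}) to the final sequence $\bs$ shows that $\sum_t\Delta_t\le M$ in every run.

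\begin{claim}\label{claim:drift}
Condition on the rounds before $t$ and on $\hat p$, and suppose that $\|\hat p-p\|_\infty\le\tau$. Let $b_t$ be the conditional probability that $B$ errs in round $t$. Then
$$\E[\Delta_t]\ge\lambda\big((1-c\delta-\epsilon)\,b_t-1(h(x_t)\ne y_t)\big)~.$$
\end{claim}
\proof
Suppose first that step 6 is executed, so that $p_a\ge1-3\tau$. If $a=y_t$ then $\Delta_t=b_t=0$ and the claim holds. Otherwise $b_t=1$. Each $y\in C$ is appended with probability $\lambda$, and $p_y\le3\tau$ because $a\notin C$. Since $y_t\in C$, we have $\sum_{y\in C}1(h(x_t)\ne y)\le|C|-1+1(h(x_t)\ne y_t)$. Therefore,
\begin{eqnarray*}
\E[\Delta_t]&\ge&\lambda\big(|C|(1-\delta-3\tau-\gamma)-(|C|-1)-1(h(x_t)\ne y_t)\big)\\
&\ge&\lambda\big(1-c(\delta+4\tau)-1(h(x_t)\ne y_t)\big)~,
\end{eqnarray*}
and $4c\tau=\epsilon$.

Suppose now that step 8 is executed. Then $\ell:=1-p_{y_t}\ge\tau$ and $b_t\le\ell+\gamma$. The true example is appended with probability $\gamma/k=\lambda$, so
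$$\E[\Delta_t]=\lambda\big((1-\delta)\ell-\gamma-1(h(x_t)\ne y_t)\big)~.$$
Since $\epsilon\ell\ge2\gamma$, we get $(1-c\delta-\epsilon)b_t\le(1-\delta-\epsilon)\ell+\gamma\le(1-\delta)\ell-\gamma$.
\proofbox

In every round $\Delta_t\ge-2$, and an example is appended with probability at most $c\lambda$. So when $\hat p$ is inaccurate, the inequality of Claim \ref{claim:drift} fails by at most $2c\lambda+\lambda\le3c\lambda$. The expected number of such rounds is less than $2$. Summing over $t$,
$$\lambda\big((1-c\delta-\epsilon)\Err(B,\bz)-\Err(h,\bz)\big)\le M+6c\lambda~.$$
The theorem follows, as $1/\lambda=8ck/\epsilon^2$.

To get Equation (\ref{eq:sqrt}), execute step 8 in every round, with an exploration probability $\eta$ in place of $\gamma$. Each example is appended with probability $\eta/k$, so the same summation gives $(1-\delta)\Err(B,\bz)\le\Err(H,\bz)+kM/\eta+\eta T$. Take $\eta=\sqrt{kM/T}$. If this exceeds $1$, then (\ref{eq:sqrt}) is trivial.

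\subsection{Theorem \ref{thm:lower}}
Rename the labels so that $\{1,\ldots,c\}$ is a cell of $\cp_0$. Throughout, $G$ is a standard Gaussian variable.

\medskip
{\bf The code.} For integers $n\ge3$ and $d\ge1$, let $\theta=n^{-d}$ and let $q$ be the least power of $2$ larger than $256n/\theta^6$. Put
$$N=q^2,\qquad D=\sum_{j=1}^d\binom Nj~.$$
We use a Reed--Solomon code concatenated with a Hadamard code, as in \cite{STV01}. For a {\em message} $m\in\{0,1\}^{2n}$, let $P_m$ be the polynomial over $\field_q$, of degree less than $2n$, whose coefficients are the bits of $m$. Identify $[N]$ with $\field_q\times\field_q$, and write $y\cdot b$ for the inner product modulo $2$ of $y,b\in\field_q$, viewed as bit strings. Define $w(m)\in\{\pm1\}^N$ by $w(m)_{u,b}=(-1)^{P_m(u)\cdot b}$.

\begin{claim}\label{claim:code}
Given a non-zero $v\in\mathbb Q^N$, one can list in polynomial time all messages $m$ with $|\inner{v,w(m)}|\ge\theta\sqrt N\|v\|_2$. Their number is bounded by a fixed polynomial in $q$.
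\end{claim}
\proof
For the analysis, scale $v$ so that $\|v\|_2=1$. Let $\hat v(u,y)=q^{-1/2}\sum_bv_{u,b}(-1)^{y\cdot b}$. By Parseval's identity, $\sum_{u,y}\hat v(u,y)^2=1$. Hence the set
$$\Lambda=\left\{(u,y):\hat v(u,y)^2\ge\theta^2/(4q)\right\}$$
has at most $4q/\theta^2$ elements. It can be computed in rational arithmetic.

We have $\inner{v,w(m)}=\sqrt q\sum_u\hat v(u,P_m(u))$. So a message as in the claim satisfies $\sum_u|\hat v(u,P_m(u))|\ge\theta\sqrt q$. The points outside $\Lambda$ contribute at most $\theta\sqrt q/2$ to this sum. By Cauchy--Schwarz, the graph of $P_m$ contains at least $\theta^2q/4$ points of $\Lambda$. The choice of $q$ gives $\theta^2q/4>\sqrt{2n|\Lambda|}$. We apply Theorem \ref{thm:tools} and test each listed polynomial.
\proofbox

{\bf The extractor and its decoder.} An {\em index} $\rho$ consists of
\begin{itemize}
\item the integers $n$ and $d$,
\item disjoint, possibly empty, intervals $J_1,\ldots,J_{k-1}\subseteq\reals$ with rational or infinite endpoints,
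\item a circuit that computes a map $\psi:\{0,1\}^n\to\{\pm1\}^N$,
\end{itemize}
and it is padded to length at least $D$. For a message $m$ and $x\in\{0,1\}^n$, define
$$Z_m(x)=\frac{\inner{\psi(x),w(m)}}{\sqrt N},\qquad g_m(x)=\begin{cases}j&\text{if }Z_m(x)\in J_j,\\0&\text{if }Z_m(x)\text{ is in none of the intervals.}\end{cases}$$

For $\xi\in\{\pm1\}^N$ and $W\subseteq[N]$ write $\xi_W=\prod_{i\in W}\xi_i$. Let $S$ be a non-empty multiset of instances, and let $\E_{x\in S}$ denote the average over $S$. The {\em moment vector} $\mu(S)\in\reals^D$ has the coordinates
$$\mu_W=\E_{x\in S}[\psi(x)_W],\qquad 1\le|W|\le d~.$$
For $U\subseteq[N]$ with $|U|<d$, define $v^U\in\mathbb Q^N$ by $v^U_i=\mu_{U\cup\{i\}}$ for $i\notin U$, and $v_i^U=0$ for $i\in U$. Let $\Dec(S)$ be the union of the lists that Claim \ref{claim:code} produces for the non-zero vectors $v^U$, and let $\Dec(\emptyset)=\emptyset$. This list is computed in time polynomial in $|\rho|$ and $|S|$, and its size is polynomial in $|\rho|$. Because of the padding, these polynomials do not depend on $d$.

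We say that a non-empty multiset $S$ is {\em spread} if no instance makes up more than a $1/D^2$ fraction of it. The index $\rho$ is {\em good} if, for every spread $S$ and every message $m\notin\Dec(S)$,
\begin{equation}\label{eq:good}
\Pr_{x\in S}(g_m(x)=j)\le\delta\ \text{ for all }j\ne0,\qquad\text{and}\qquad\Pr_{x\in S}(g_m(x)\ne0)\le\delta'~.
\end{equation}
The next three claims show that good indices can be sampled efficiently.

\begin{claim}\label{claim:moments}
Suppose that $\psi$ is random, and that its values at any $D+1$ distinct instances are independent and uniform in $\{\pm1\}^N$. Then, with probability at least $1-2^{-n}$, every spread $S$ satisfies $\|\mu(S)\|_2\le6(2n)^{d/2}$.
\end{claim}
\proof
Let $\Psi(x)=(\psi(x)_W)_{1\le|W|\le d}\in\{\pm1\}^D$, so that $\mu(S)=\E_{x\in S}[\Psi(x)]$. Let $\Gamma=2(2n)^{d/2}$. Fix a $\frac12$-net of the unit sphere of $\reals^D$ with at most $5^D$ elements.

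For $f$ in the net and a fixed $x$, $\inner{f,\Psi(x)}$ is a polynomial of degree at most $d$ in $\psi(x)$, with $L_2$ norm $1$. By Bonami's inequality with $p=2n$ and Markov's inequality, it exceeds $\Gamma$ with probability at most $2^{-2n}$. So the probability that some $f$ in the net has $\inner{f,\Psi(x)}>\Gamma$ at $D+1$ distinct instances is at most
$$5^D\cdot2^{n(D+1)}\cdot2^{-2n(D+1)}\le2^{-n}~.$$
Suppose that this does not happen, and let $S$ be spread. For each $f$ in the net, the exceptional instances make up at most a $1/D$ fraction of $S$, and $\inner{f,\Psi(x)}\le\sqrt D$ on each of them. Thus $\inner{f,\mu(S)}\le\Gamma+1$. It follows that $\|\mu(S)\|_2\le2(\Gamma+1)\le6(2n)^{d/2}$.
\proofbox

Let $G_N=N^{-1/2}\sum_i\xi_i$, where $\xi$ is uniform in $\{\pm1\}^N$.
\begin{claim}\label{claim:fool}
For every non-empty $S$, every $m\notin\Dec(S)$ and every real polynomial $Q$ of degree at most $d$,
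$$\big|\E_{x\in S}[Q(Z_m(x))]-\E[Q(G_N)]\big|\le\theta\,\|\mu(S)\|_2\sqrt{2d\cdot\E[Q(G_N)^2]}~.$$
\end{claim}
\proof
Write $w=w(m)$ and $\mu=\mu(S)$. As $m\notin\Dec(S)$, we have $|\inner{v^U,w}|\le\theta\sqrt N\|v^U\|_2$ for every $U$. Fix $1\le j\le d$. Each set of size $j$ has the form $U\cup\{i\}$, with $i\notin U$, in exactly $j$ ways. Hence
$$\sum_{|W|=j}\mu_Ww_W=\frac1j\sum_{|U|=j-1}w_U\inner{v^U,w}\qquad\text{and}\qquad\sum_{|U|=j-1}\|v^U\|_2^2\le j\|\mu\|_2^2~.$$
By Cauchy--Schwarz, and since $N\ge2d$,
\begin{equation}\label{eq:level}
\Big|\sum_{|W|=j}\mu_Ww_W\Big|\le\theta\|\mu\|_2\sqrt{\frac Nj\binom N{j-1}}\le\theta\|\mu\|_2\sqrt{2\binom Nj}~.
\end{equation}
The function $Q(N^{-1/2}\sum_i\xi_i)$ on $\{\pm1\}^N$ is symmetric and has degree at most $d$. So it equals $\sum_{j=0}^da_j\sum_{|W|=j}\xi_W$, where $a_0=\E[Q(G_N)]$ and $\sum_ja_j^2\binom Nj=\E[Q(G_N)^2]$. Substituting $\xi_i=\psi(x)_iw_i$ and averaging over $S$ gives
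$$\E_{x\in S}[Q(Z_m(x))]-a_0=\sum_{j=1}^da_j\sum_{|W|=j}\mu_Ww_W~.$$
The claim follows from (\ref{eq:level}) and Cauchy--Schwarz.
\proofbox

Call the intervals $J_1,\ldots,J_{k-1}$ {\em admissible} if $\Pr(G\in J_j)<\delta$ for every $j$ and, in addition, either $\delta'=1$ or $\sum_j\Pr(G\in J_j)<\delta'$.

\begin{claim}\label{claim:sample}
Fix admissible intervals. There is a randomized algorithm that, given $n$, outputs in time polynomial in $n$ an index $\rho$ with this $n$ and these intervals. For every $x$, the vector $\psi(x)$ is uniform in $\{\pm1\}^N$. For all large $n$, $\rho$ is good with probability at least $1-2^{-n}$.
\end{claim}
\proof
By Claim \ref{claim:majorant} in the appendix, there are polynomials $Q_j\ge1_{J_j}$ such that $\E[Q_j(G)]<\delta$ for every $j$ and, if $\delta'<1$, also $\sum_j\E[Q_j(G)]<\delta'$. Let $d\ge1$ bound their degrees. This is a constant, so $N$ and $D$ are polynomial in $n$. Let each coordinate of $\psi(x)$ be given by the first bit of the value at $x$ of an independent random polynomial of degree at most $D$ over $\field_{2^n}$. Then Claim \ref{claim:moments} applies. Assume that its conclusion holds.

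As $n\to\infty$, the moments of $G_N$ tend to those of $G$, and $\theta\cdot6(2n)^{d/2}\to0$. By Claim \ref{claim:fool}, for every spread $S$ and every $m\notin\Dec(S)$,
$$\Pr_{x\in S}(g_m(x)=j)\le\E_{x\in S}[Q_j(Z_m(x))]\le\E[Q_j(G)]+o(1)~.$$
The $o(1)$ term does not depend on $\psi$, $S$ or $m$. This gives (\ref{eq:good}) for all large $n$. (When $\delta'=1$, the second condition in (\ref{eq:good}) is vacuous.)
\proofbox

{\bf The family.} Let $\ci$ be the set of all good indices, and let $f_\kappa$ be the pseudorandom functions of Theorem \ref{thm:tools}. Write a message as $m=(\kappa,e)$ with $\kappa,e\in\{0,1\}^n$, and read $n$-bit strings as integers in $[0,2^n)$. For an index $\rho$, let $H_\rho=\{h_m:m\in\{0,1\}^{2n}\}$, where
$$h_m(x)=\begin{cases}g_m(x)&\text{if }f_\kappa(x)<e,\\0&\text{otherwise.}\end{cases}$$
Our family is $H=(H_\rho)_{\rho\in\ci}$. Clearly $\log_2|H_\rho|\le2n\le|\rho|$, and $h_m(x)$ can be computed from $\rho$, $m$ and $x$ in polynomial time.

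\medskip
{\bf Upper bounds on the excesses.}
\begin{claim}\label{claim:learner}
For all rational $\epsilon,\gamma\in(0,1)$ there are an efficient full-information algorithm $A$ and a polynomial $M$ such that, for every $\rho\in\ci$ and every list sequence $\bz$,
$$(1-\delta^*-2\epsilon)\Err(A,\bz)\le\Err(H_\rho,\bz)+\gamma|\bz|+M(|\rho|)~.$$
Here $\delta^*=\delta$ if all the lists are singletons, and $\delta^*=\delta'$ otherwise.
\end{claim}
\proof
We use the weighted majority algorithm, whose guarantee is Equation (\ref{eq:WM}) in the appendix. Let $b=\lceil2\ln(k)/(\epsilon\gamma)\rceil$. Call round $t$ {\em fresh} if $x_t$ appeared in fewer than $b$ earlier rounds.

The {\em base expert} $E_0$ predicts $0$ in fresh rounds. For the other rounds it keeps, for each instance, a separate copy of weighted majority over the $k$ constant predictions, with the uniform prior.

For non-empty $V\subseteq Y\setminus\{0\}$, let $S_V^t$ be the multiset of instances of the fresh rounds, up to round $t$, whose list is $V$. Let $\Lambda_t=\bigcup_V\Dec(S_V^t)$, and let $L$ be a polynomial in $|\rho|$ that bounds the size of every $\Lambda_t$. For $t\ge1$ and $1\le i\le L$, the expert $E_{t,i}$ follows $E_0$ through round $t$. Afterwards it follows $h_m$, where $m$ is the $i$'th element of $\Lambda_t$. If there is no such element, it continues to follow $E_0$.

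The algorithm $A$ is weighted majority over these experts, with prior $\frac12$ on $E_0$ and $\frac1{2Lt(t+1)}$ on $E_{t,i}$. In round $t$, all the experts $E_{t',i}$ with $t'\ge t$ have so far behaved as $E_0$, and their total prior is $\frac1{2t}$. Only $(t-1)L+1$ other experts remain, so $A$ is efficient.

Fix a message $m$ and a sequence $\bz$ of length $T\ge1$. Let $t^*$ be the first $t\le T$ with $m\in\Lambda_t$, or $T+1$ if there is none. We compare $E_0$ with $h_m$ on the rounds before $t^*$.

In the fresh rounds, $E_0$ makes $F=\sum_V|S_V^{t^*-1}|$ mistakes. The hypothesis $h_m$ is correct on an instance $x$ of $S_V^{t^*-1}$ only if $g_m(x)\in V$. An instance appears at most $b$ times in this multiset, so the multiset either has fewer than $bD^2$ elements or is spread. In the second case, since $m\notin\Lambda_{t^*-1}$ and $\rho$ is good, $g_m(x)\in V$ on at most a $\delta^*$ fraction of it. So $h_m$ makes at least $(1-\delta^*)F-2^kbD^2$ mistakes in the fresh rounds.

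At most $T/b$ instances appear in rounds that are not fresh. By (\ref{eq:WM}), in these rounds $(1-\epsilon)$ times the loss of $E_0$ is at most the loss of $h_m$ plus $\frac Tb\cdot\frac{\ln k}\epsilon\le\frac{\gamma T}2$.

Let $E$ be the expert that switches to $h_m$ after round $t^*$, or $E_0$ if $t^*=T+1$. Allowing one mistake for round $t^*$, we get
$$(1-\delta^*)(1-\epsilon)\Err(E,\bz)\le\Err(h_m,\bz)+\frac{\gamma T}2+2^kbD^2+1~.$$
By (\ref{eq:WM}) again, $(1-\epsilon)\Err(A,\bz)\le\Err(E,\bz)+\frac1\epsilon\ln(2LT(T+1))$. The claim follows because $(1-\delta^*)(1-\epsilon)^2\ge1-\delta^*-2\epsilon$, $D\le|\rho|$, and $\frac1\epsilon\ln(T(T+1))$ is at most $\frac{\gamma T}2$ plus a constant.
\proofbox

Combining Claim \ref{claim:learner} with Theorem \ref{thm:upper}, applied to full information ($c=1$), removes the term $\gamma|\bz|$. Letting $\epsilon\to0$ gives $\Exc(H)\le\delta$. Combining it with Theorem \ref{thm:lists} in the same way gives $\BExc(H)\le\delta'$. Every feedback model tells the learner whether it erred, so $\Exc_\cp(H)\le\delta'$ as well.

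\medskip
{\bf Lower bounds on the excesses.}
\begin{claim}\label{claim:hard}
Consider a feedback model in which the labels $1,\ldots,c'$ lie in one cell of the partition of the prediction $0$. Fix admissible intervals with $J_j=\emptyset$ for $j>c'$, and let $\sigma=\sum_j\Pr(G\in J_j)$. Let $B$ be an algorithm for this model that runs in time polynomial in $|\rho|$ and $T$. Let $M$ be a polynomial and let $\beta<1/2$.

Draw $\rho$ as in Claim \ref{claim:sample}. There are $T$ and $r$, polynomial in $n$, and a random sequence $\bz$ of length $T$, such that, as $n\to\infty$, we have $r\to\infty$, $M(|\rho|)T^\beta=o(r)$, and
$$\E[\Err(B,\bz)]\ge(1-o(1))\,r,\qquad\E[\Err(H_\rho,\bz)]\le(1-\sigma+o(1))\,r~.$$
If the intervals cover $\reals$, then $\bz$ is always realizable.
\end{claim}
\proof
Let $\nu$ be the least power of $2$ that is at least $n$. For a large constant integer $K$, put $T=\nu^{2K}$ and $r=\nu^{K-1}$. Since $|\rho|$ is polynomial in $n$ and $\beta<1/2$, we can choose $K$ so that $M(|\rho|)T^\beta=o(r)$. Also $r^2/T\to0$. Let $e=2^nr/T$, which is an integer for large $n$.

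Draw $\kappa$ and $x_1,\ldots,x_T$ uniformly, independently of each other and of $\rho$, and let $m=(\kappa,e)$. Call round $t$ {\em marked} if $f_\kappa(x_t)<e$, and set
$$y_t=\begin{cases}0&\text{if round $t$ is not marked,}\\\max\{1,g_m(x_t)\}&\text{if round $t$ is marked.}\end{cases}$$

The hypothesis $h_m$ errs exactly in the marked rounds with $g_m(x_t)=0$. If the intervals cover $\reals$, there are no such rounds. In general, given $\kappa$ and $x_t$, the vector $\psi(x_t)$ is uniform, so $Z_m(x_t)$ is distributed as $G_N$. By the central limit theorem, $g_m(x_t)=0$ with conditional probability $1-\sigma+o(1)$. By pseudorandomness, the expected number of marked rounds is $r+o(1)$. This proves the bound on $\E[\Err(H_\rho,\bz)]$.

We turn to $B$. A {\em hit} is a non-zero prediction in a marked round. Before the first hit, the feedback can be computed without knowing $g_m$. Indeed, in an unmarked round the label is $0$. In a marked round the prediction is $0$, and the feedback is the cell that contains $1,\ldots,c'$. Let $\cal E$ be the event that $B$ makes at least $r-r^{2/3}$ mistakes before its first hit, or in total if there is no hit. A polynomial-time algorithm with oracle access to $f_\kappa$ can draw $\rho$ and the instances, simulate $B$ until the first hit, and decide whether $\cal E$ occurred.

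So $\Pr({\cal E})$ changes by $o(1)$ if $f_\kappa$ is replaced by a random function. The instances are distinct except with probability $T^22^{-n}$. Up to another $o(1)$, we may therefore assume that each round is marked with probability $r/T$, independently of the past and of the current instance and prediction.

In this experiment, the probability that one of the first $r$ non-zero predictions is a hit is at most $r^2/T=o(1)$. By Chebyshev's inequality, with probability $1-o(1)$ at least $r-r^{2/3}$ of the $T$ rounds are marked. Suppose that there is no such early hit and that there are this many marked rounds. If $B$ makes $r$ non-zero predictions, then they are all mistakes, and they precede any hit. If it makes fewer, then there is no hit at all, and $B$ errs in every marked round. In both cases $\cal E$ occurs. Hence $\Pr({\cal E})=1-o(1)$, also in the original experiment.
\proofbox

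Suppose that the algorithm $B$ of Claim \ref{claim:hard} satisfies
$$(1-\delta_0)\Err(B,\bz)\le\Err(H_\rho,\bz)+M(|\rho|)T^\beta$$
for some $\delta_0\in[0,1]$, all $\rho\in\ci$ and all $\bz$. Take expectations. The indices that are not good contribute at most $T2^{-n}=o(1)$. We get $(1-\delta_0)(1-o(1))r\le(1-\sigma+o(1))r$, and so $\delta_0\ge\sigma$. We now choose the intervals in three ways.
\begin{itemize}
\item For full information, take $c'=1$ and one interval of Gaussian measure just below $\delta$. This gives $\Exc(H)\ge\delta$.
\item For $\cp$, take $c'=c$ and $c$ intervals, each of measure just below $\delta'/c\le\delta$. This gives $\Exc_\cp(H)\ge\delta'$, and also the first item of the theorem.
\item If $\delta'=1$ and $c\delta>1$, partition $\reals$ into $c$ intervals, each of measure less than $\delta$. Then $\bz$ is realizable, while $B$ makes $(1-o(1))r$ expected mistakes and $M(|\rho|)T^\beta=o(r)$. This gives the second item.
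\end{itemize}

\subsection{Theorem \ref{thm:lists}}
Let $\tau=\frac\epsilon{4k}$, so that $\gamma=\epsilon\tau/2$. The algorithm $B$ keeps a list sequence $\bs$, initially empty. In round $t$ it computes an empirical estimate $\hat p$ of $p=p(\bs,x_t)$ such that $\|\hat p-p\|_\infty\le\epsilon\tau/4$ with probability at least $1-1/t^2$. Let $U=\{a:\hat p_a\ge\tau\}$, and note that $\hat p(U)\ge1-\epsilon/4$. The algorithm predicts $a\in U$ with probability $\pi_a=\hat p_a/\hat p(U)\ge\tau$. If $a$ is wrong, it appends $(x_t,Y\setminus\{a\})$ to $\bs$ with probability $\tau/\pi_a$.

Fix $h\in H$. If $(x_t,Y\setminus\{a\})$ is appended, let $\Delta_t=(1-\delta)p_a-\gamma-1(h(x_t)=a)$. Otherwise let $\Delta_t=0$. By (\ref{eq:assumption}), $\sum_t\Delta_t\le M$ in every run.

Condition on the past and on $\hat p$. If $\hat p$ is accurate, then every $a\in U$ has $p_a\ge(1-\epsilon/4)\hat p_a\ge(1-\epsilon/2)\pi_a$ and $\gamma\le\epsilon\pi_a/2$. For each $a\in U\setminus Y_t$, the list $Y\setminus\{a\}$ is appended with probability exactly $\tau$. Hence
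$$\E[\Delta_t]\ge\tau\Big((1-\delta-\epsilon)\sum_{a\in U\setminus Y_t}\pi_a-1(h(x_t)\notin Y_t)\Big)~.$$
The sum is the probability that $B$ errs. If $\hat p$ is inaccurate, this inequality fails by at most $2k\tau+\tau\le3k\tau$, and the expected number of such rounds is less than $2$. Summing over $t$ and dividing by $\tau$ proves the theorem.

\section{Conclusion and future work}
We have determined which pairs of approximation factors efficient learners can achieve with full information and with bandit feedback. Measured by the excess, the computational price of bandit information is $k-1$.

The classes of Theorem \ref{thm:lower} are built for the purpose, and $k$ is a constant in their construction. Our results do not answer the special case of large-margin linear separators, which \cite{DH13} singled out. For three labels, that case is closely tied to learning an intersection of two halfspaces with a margin \citep{BPSTWZ19}. It would be interesting to find a natural class whose bandit excess is strictly larger than its full-information excess.

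The threshold itself is only partly settled. At $\delta=\frac1{k-1}$, Theorem \ref{thm:lower} gives a family for which no efficient bandit learner has a constant approximation factor. We do not know whether realizable sequences can be hard at this exact value. We also have not tried to optimize the additive term in Theorem \ref{thm:upper}.

Finally, we used the zero-one loss. For a general loss matrix, step 6 of Algorithm \ref{algo:main} has to be replaced by a training distribution that depends on the losses. We do not know whether reductions of this kind remain optimal under standard assumptions.

\appendix
\section{The weighted majority algorithm}
We use the randomized algorithm of \cite{LW94} in the following form. There are countably many experts, with initial weights $\pi_i>0$ that sum to $1$. In each round, every expert proposes a distribution over $Y$, and its loss $\ell_i\in[0,1]$ is the probability that this distribution errs. The algorithm predicts from the weighted average of the distributions. It then multiplies the weight of expert $i$ by $1-\epsilon\ell_i$.

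Let $L_A$ be the total loss of the algorithm and $L_i$ that of expert $i$. The final total weight is at most $e^{-\epsilon L_A}$. Since $1-\epsilon\ell\ge(1-\epsilon)^\ell$ for $\ell\in[0,1]$, it is also at least $\pi_i(1-\epsilon)^{L_i}$. Using $\ln\frac1{1-\epsilon}\le\frac\epsilon{1-\epsilon}$, we get, for every $i$,
\begin{equation}\label{eq:WM}
(1-\epsilon)L_A\le L_i+\frac1\epsilon\ln\frac1{\pi_i}~.
\end{equation}

\section{Polynomial majorants}
The following fact is classical. We include a short proof.
\begin{claim}\label{claim:majorant}
For every interval $J\subseteq\reals$ and every $\epsilon>0$, there is a polynomial $Q$ such that $Q\ge1_J$ on $\reals$ and $\E[Q(G)]\le\Pr(G\in J)+\epsilon$.
\end{claim}
\proof
For large $R$ we have $R^{-2}\le\epsilon/4$, and there is a continuous $2R$-periodic function $\phi_0:\reals\to[0,1]$ that equals $1$ on $J\cap[-R,R]$ and has $\E[\phi_0(G)]\le\Pr(G\in J)+\epsilon/4$. By the Weierstrass theorem, there is a trigonometric polynomial $\phi$ with $\phi_0\le\phi\le\phi_0+\epsilon/4$. For some constants $C$ and $\omega$, its $j$'th derivative is bounded by $C\omega^j$ for all $j$.

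Let $P$ be the Taylor polynomial of $\phi$ at $0$ of degree $2j-1$. Then $|\phi(z)-P(z)|\le C(\omega z)^{2j}/(2j)!$ for all $z$. Put
$$Q(z)=P(z)+\frac{C(\omega z)^{2j}}{(2j)!}+\frac{z^2}{R^2}~.$$
We have $Q(z)\ge\phi(z)+z^2/R^2\ge1_J(z)$. Since $\E[G^{2j}]=(2j)!/(2^jj!)$,
$$\E[Q(G)]\le\E[\phi(G)]+\frac{2C(\omega^2/2)^j}{j!}+\frac1{R^2}~.$$
The middle term is at most $\epsilon/4$ for large $j$.
\proofbox

\end{document}
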